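# AN EXPLICIT VARIANT OF THE LINEARIZED BREGMAN ITERATION WITH THE OPTIMAL RATE FOR SMOOTH FUNCTIONALS OF CONDITION NUMBER AT LEAST FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized Bregman iteration finds the solution of $Au=f$ that minimizes $\mu J(u)+\frac1{2\delta}\|u\|^2$. For surjective $A$ and convex $J$ with a Lipschitz gradient, Cai, Osher and Shen proved linear convergence with a rate that is at best $(L\kappa-1)/(L\kappa+1)$. Here $L$ and $\kappa$ are the condition numbers of the functional and of $AA^T$. Optimal gradient methods applied to the dual problem improve this to $1-1/\sqrt{L\kappa}$. We give a variant with no minimization subproblem, which uses one gradient of $J$ and one product with each of $A$ and $A^T$ per step. For $L\ge4$, its rate is
$$\max\Big\{1-\frac1{\sqrt L},\ \frac{\sqrt{L\kappa}-1}{\sqrt{L\kappa}+1}\Big\}.$$
We extend it to any integer number of products per gradient. For $L\ge4$ and every such ratio, we prove that no deterministic method using these operations, in any order, has a better worst-case rate in unrestricted dimension. For the Huber functional of compressed sensing, with $L,\kappa\ge4$, the rate per product is optimal even if all computations with $J$ are free.

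**AMS subject classifications.** Primary 65K05, 90C25; Secondary 68Q25.

## 1. Introduction

Consider an under-determined system $Au=f$, where $A\in\mathbb R^{m\times n}$ and
$$aI\le AA^T\le bI,\qquad 0<a\le b. \tag{1.1}$$
Let $J$ be a differentiable convex function such that, for some $\beta>0$,
$$\|\nabla J(u)-\nabla J(v)\|^2\le\beta\langle\nabla J(u)-\nabla J(v),u-v\rangle,\qquad\forall u,v\in\mathbb R^n. \tag{1.2}$$
Equivalently, $\nabla J$ is $\beta$-Lipschitz. For given $\mu,\delta>0$, we seek the unique solution $u^*$ of
$$\min_{u\in\mathbb R^n}\Big\{\lambda J(u)+\frac12\|u\|^2:\ Au=f\Big\},\qquad\lambda=\mu\delta. \tag{1.3}$$
In compressed sensing, $J$ is a smoothed $\ell_1$ norm, and $A$ is used only through products with vectors. Two condition numbers govern the problem:
$$L=1+\lambda\beta,\qquad\kappa=b/a.$$
The bounds $a$, $b$ and $\beta$ are assumed to be known.

### 1.1. Linearized Bregman Iteration

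The linearized Bregman iteration [20] can be written as
$$\begin{cases}v^{k+1}=v^k-\delta A^T(Au^k-f),\\ u^{k+1}=v^{k+1}-\lambda\nabla J(u^{k+1}),\end{cases} \tag{1.4}$$
with $u^0=v^0=0$. The second line is implicit, and it evaluates the proximity operator of $\lambda J$. Cai, Osher and Shen [1, Theorems 3.2 and 3.3] proved that, for $0<\delta<2/\|AA^T\|$, iteration (1.4) converges to $u^*$ with the rate
$$\eta=\max\Big\{\|I-\delta AA^T\|,\ \Big\|I-\frac\delta LAA^T\Big\|\Big\}.$$
If $a$ and $b$ are the extreme eigenvalues of $AA^T$, then $\eta\ge(L\kappa-1)/(L\kappa+1)$. The nonsmooth case $J=\|\cdot\|_1$ was treated later in [2, 7].

Yin [19] identified (1.4) with gradient descent on the dual problem, and this led to accelerated versions [6, 7]. The dual has condition number at most $L\kappa$. Hence the triple momentum method [18] and the method of Taylor and Drori [17] give the rate $1-1/\sqrt{L\kappa}$, with one proximity operator per step. By [4], this is the best rate for methods that treat the dual function as a black box.

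Another line of work uses only gradients of $J$. Building on [16], Salim, Condat, Kovalev and Richtárik [15] showed that the optimal costs per digit are of order $\sqrt L$ gradients and $\sqrt{L\kappa}$ products. Their method uses at least $\sqrt\kappa$ pairs of products per gradient, and its proven rate for the distance to $u^*$ is about $1-1/(9\sqrt L)$ for large $L$. Further accelerated methods are given in [3, 9]. Ozaslan, Wu, Chen, Georgiou and Jovanović [13] obtained the rate $(L-1)/(L+1)$ with one pair of products per gradient when $\kappa<L/2$, and several pairs per gradient are considered in [12]. Determining the performance limit of gradient-based methods for this problem is left as an open direction in [13].

### 1.2. The Optimal Rate

We determine this limit for $L\ge4$. Suppose that $d$ products with each of $A$ and $A^T$ are allowed per gradient, where $d\ge1$ is an integer. Put
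$$\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\kappa_d=\Big(\frac{1+\theta^d}{1-\theta^d}\Big)^2,\qquad\psi(d)=\frac{\sqrt{L\kappa_d}-1}{\sqrt{L\kappa_d}+1}, \tag{1.5}$$
so that $\kappa_1=\kappa$. Define
$$\rho_d=\max\Big\{1-\frac1{\sqrt L},\ \psi(d)\Big\},\qquad\widetilde\rho_d=\max\Big\{\rho_d,\ 1-\frac1{\sqrt{\kappa_d}}\Big\}. \tag{1.6}$$

We construct an explicit iteration that converges to $u^*$ with the rate $\widetilde\rho_d$, for every $J$ satisfying (1.2) and all $\mu,\delta>0$ (Theorem 3.3). We then show that, in unrestricted dimension, no deterministic method with the same total budget has a worst-case rate below $\rho_d$ (Theorem 3.6). The method may choose the order of its operations adaptively. Since
$$\widetilde\rho_d=\rho_d\quad\text{if } L\ge4\ \text{ or }\ \kappa_d\le L, \tag{1.7}$$
the rate is exactly optimal in these cases. The bounds differ only when $1+\sqrt{L\kappa_d}<2\sqrt{\kappa_d}$, which forces $L<4$. We do not determine the optimal rate in that range.

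For $d=1$ and all parameters,
$$\widetilde\rho_1\le1-\frac1{\sqrt{L\kappa}}<\frac{L\kappa-1}{L\kappa+1},$$
and the first inequality is strict when $\kappa>1$. For $L,\kappa\ge4$, the new rate is $(\sqrt{L\kappa}-1)/(\sqrt{L\kappa}+1)$. This is the Chebyshev rate of a linear system with condition number $L\kappa$, although $J$ need not be quadratic. As $L\kappa\to\infty$, it halves the number of steps per digit needed by the optimal dual methods. For $\kappa=1$, we recover the known rate of [4, 18].

### 1.3. Application to Compressed Sensing

In [1], the $\ell_1$ norm is approximated by the Huber functional
$$J_\epsilon(u)=\sum_{i=1}^nF_\epsilon(u(i)),\qquad F_\epsilon(\xi)=\begin{cases}\xi^2/(2\epsilon),&|\xi|\le\epsilon,\\|\xi|-\epsilon/2,&|\xi|>\epsilon,\end{cases} \tag{1.8}$$
with $\epsilon>0$. Here $L=1+\lambda/\epsilon$ is large. The only nonlinear operation in a step of our iteration is then one soft thresholding. For $L,\kappa\ge4$, we show that its worst-case rate per product is optimal among deterministic methods, including those designed for $J_\epsilon$ alone (Theorem 4.2).

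### 1.4. Organization

Section 2 defines the iteration and rewrites its error equations. Section 3 proves the convergence rate and the lower bound. Section 4 treats the Huber functional.

## 2. Explicit Linearized Bregman Iteration

Let $F=J/\beta$, so that $\nabla F$ is 1-Lipschitz and $\lambda\nabla J=(L-1)\nabla F$. Put
$$p^*=\nabla F(u^*),\qquad q^*=u^*-p^*,\qquad v^*=u^*+(L-1)p^*.$$
The optimality condition of (1.3) says that $v^*=A^Ty^*$ for some $y^*\in\mathbb R^m$. We measure errors relative to
$$R=\|u^*\|+\|\nabla F(0)\|.$$
Note that $\|p^*\|\le R$, and that $R=\|u^*\|$ when $J$ is minimal at the origin.

### 2.1. Algorithm

We first take $d=1$ and assume that
$$1+\sqrt{L\kappa}\ge2\max\{\sqrt L,\sqrt\kappa\}. \tag{2.1}$$
This holds, for example, when $L,\kappa\ge4$. Define
$$\omega=\frac1{\sqrt{L\kappa}},\qquad\rho=\frac{1-\omega}{1+\omega},\qquad h=\frac{(1+\rho)^2}b,$$
$$\sigma=\max\{0,1-\sqrt{\kappa/L}\},\qquad\tau=\max\{0,1-\sqrt{L/\kappa}\}.$$
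These numbers satisfy
$$\frac{ha}L=(1-\rho)^2,\qquad\frac{1-\omega}\omega=\frac{2\rho}{1-\rho},\qquad1-\tau=(1-\sigma)L\omega,\qquad\sigma\tau=0. \tag{2.2}$$
Since $1-\rho^2=4\sqrt{L\kappa}/(1+\sqrt{L\kappa})^2$, condition (2.1) is equivalent to
$$\sigma\le\rho^2\quad\text{and}\quad\tau\le\rho^2. \tag{2.3}$$

Start from $x^0=w^{-1}=v^{-1}=0$, $g^{-1}=\nabla F(0)$ and $v^0=\frac h{1-\rho}A^Tf$. For $k\ge0$, set
$$\begin{cases}
z^k=(1-\omega)x^k+\omega v^k,\\
w^k=(1-\sigma)z^k+\sigma w^{k-1}+(\tau-\sigma)g^{k-1},\\
g^k=\nabla F(w^k),\qquad p^k=(g^k-\tau g^{k-1})/(1-\tau),\\
u^k=v^k-(L-1)p^k,\\
x^{k+1}=\rho x^k+(1-\rho)(u^k-p^k),\\
v^{k+1}=v^k+\rho^2(v^k-v^{k-1})-hA^T(Au^k-f).
\end{cases} \tag{2.4}$$
The fourth and sixth lines are those of (1.4), with two changes. The update of $v$ carries Polyak's momentum term [14], and the gradient is taken at a predicted point $w^k$. The output is
$$\bar u^k=\frac{\bar v^k}L+\Big(1-\frac1L\Big)\frac{z^k-\omega\bar v^k}{1-\omega},\qquad\text{where}\quad\bar v^k=\frac{v^k+\rho v^{k-1}}{1+\rho}. \tag{2.5}$$

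Two preparations reduce the general case to this one.

*Preconditioning.* If $d>1$ and $a<b$, we use Chebyshev preconditioning as in [15, 16]. Let $C_d$ be the Chebyshev polynomial of degree $d$, and define the polynomial $P$ of degree $d-1$ by
$$tP(t)=1-C_d\Big(\frac{b+a-2t}{b-a}\Big)\Big/C_d\Big(\frac{b+a}{b-a}\Big).$$
On $[a,b]$ we have $|tP(t)-1|\le2\theta^d/(1+\theta^{2d})<1$. Multiplying $A$ and $f$ on the left by $P(AA^T)^{1/2}$ leaves (1.3) unchanged. It replaces $a,b$ by $1\mp2\theta^d/(1+\theta^{2d})$, and hence $\kappa$ by $\kappa_d\le\kappa$. The square root is never computed, because (2.4) needs only vectors of the form $A^TP(AA^T)(Au-f)$. Each of them costs $d$ products with $A$ and $d$ with $A^T$.

*Balancing.* If (2.1) then fails, we enlarge the smaller of $\kappa$ and $L$, by decreasing $a$ or increasing $\beta$, until (2.1) becomes an equality. Conditions (1.1) and (1.2) remain valid, and $R$ does not increase. Since (2.1) holds when $\kappa=L$, the larger of the two numbers is unchanged. The equality gives $\rho=1-1/\sqrt{\max\{L,\kappa\}}$.

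After both preparations, $\rho$ equals the number $\widetilde\rho_d$ of the original problem.

### 2.2. Reformulation

We show that the errors, divided by $\rho^k$, satisfy a leapfrog scheme with a forcing term. We have $v^k=A^Ty^k$, where $y^{-1}=0$, $y^0=\frac h{1-\rho}f$ and
$$y^{k+1}=y^k+\rho^2(y^k-y^{k-1})-h(Au^k-f). \tag{2.6}$$
Put
$$\gamma=\sqrt{1-1/L},\qquad\alpha=h/\rho,\qquad B=L^{-1/2}(AA^T-aI)^{1/2},\qquad K=(\gamma A,\ B).$$
Then $KK^T=AA^T-\frac aLI$. By (2.2), $\alpha(b-a/L)=4$, so
$$\alpha\|K\|^2\le4. \tag{2.7}$$
Define $e^k=\rho^{-k}(y^k-y^*)$ and, in $\mathbb R^n\times\mathbb R^m$,
$$\pi^k=\big(\gamma L\rho^{-k}(p^k-p^*),\,0\big),\qquad s^0=-\frac\rho{1-\rho}(\gamma q^*,\,By^*),$$
$$s^{k+1}=s^k+K^Te^k-\pi^k. \tag{2.8}$$
Finally, let $z^*=(1-\omega)q^*+\omega v^*$ and $q^k=z^k-L\omega p^k$. Note that $q^*=z^*-L\omega p^*$.

**PROPOSITION 2.1.** *For every $k\ge0$,*
$$e^k-e^{k-1}=-\alpha Ks^k. \tag{2.9}$$
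*Moreover, if $[\,\cdot\,]_1$ denotes the component in $\mathbb R^n$, then*
$$[2s^k+K^Te^k]_1=\frac{\gamma}{\omega\rho^k}(z^k-z^*),\qquad[s^k+s^{k+1}]_1=\frac\gamma{\omega\rho^k}(q^k-q^*). \tag{2.10}$$

*Proof.* Since $\gamma^2q^*+v^*/L=u^*$, we have
$$-\alpha Ks^0=\frac h{1-\rho}\Big(f-\frac aLy^*\Big)=y^0-(1-\rho)y^*=e^0-e^{-1}.$$
Subtract $y^*$ from (2.6) and divide by $\rho^{k+1}$. By (2.2) and $u^k=A^Ty^k-(L-1)p^k$,
$$e^{k+1}-2e^k+e^{k-1}=-\alpha\Big(\rho^{-k}A(u^k-u^*)-\frac aLe^k\Big)=-\alpha K(K^Te^k-\pi^k).$$
Thus (2.9) follows from (2.8) by induction.

Because $u^k-p^k=v^k-Lp^k$, we have $[K^Te^k-\pi^k]_1=\gamma\rho^{-k}(u^k-p^k-q^*)$. The recursion for $x^k$ then gives, by induction,
$$[s^k]_1=\frac{\gamma\rho^{1-k}}{1-\rho}(x^k-q^*).$$
With the second relation of (2.2), this proves the first identity in (2.10). Subtracting $[\pi^k]_1$ proves the second. $\square$

## 3. Analysis of the Explicit Iteration

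### 3.1. Convergence

The proof has a linear part and a nonlinear part. In both lemmas below we assume (2.1). The linear part uses the classical discrete energy of the leapfrog scheme,
$$E_k=\langle e^k,e^{k-1}\rangle+\alpha\|s^k\|^2.$$

**LEMMA 3.1.** *For every $k\ge0$,*
$$E_{k+1}-E_k=-\frac{\alpha(L-1)}\omega\,\rho^{-2k}\langle p^k-p^*,q^k-q^*\rangle, \tag{3.1}$$
*and*
$$\|e^k+e^{k-1}\|^2\le4E_k,\qquad\alpha\|2s^k+K^Te^k\|^2\le4E_k. \tag{3.2}$$

*Proof.* By (2.9), $e^{k+1}-e^{k-1}=-\alpha K(s^k+s^{k+1})$. Therefore
$$E_{k+1}-E_k=\alpha\langle s^{k+1}-s^k-K^Te^k,\,s^k+s^{k+1}\rangle=-\alpha\langle\pi^k,s^k+s^{k+1}\rangle.$$
This is (3.1), by (2.10) and $\gamma^2L=L-1$. Again by (2.9),
$$\begin{aligned}4E_k&=\|e^k+e^{k-1}\|^2+\alpha\big(4\|s^k\|^2-\alpha\|Ks^k\|^2\big)\\&=\alpha\|2s^k+K^Te^k\|^2+\big(4\|e^k\|^2-\alpha\|K^Te^k\|^2\big).\end{aligned}$$
Both brackets are nonnegative by (2.7). $\square$

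The inner product in (3.1) may be negative. The next lemma bounds its weighted sums from below. It is a form of the weighted off-by-one inequality of Lessard, Recht and Packard [8], which also underlies [18]. We need it in two symmetric versions, one for $L\ge\kappa$ and one for $L\le\kappa$.

**LEMMA 3.2.** *For every $j\ge0$,*
$$\sum_{k=0}^j\rho^{-2k}\langle p^k-p^*,q^k-q^*\rangle\ge-\frac{\rho^2}{4(1-\rho^2)}\|u^*\|^2.$$

*Proof.* For $k\ge-1$, let $\tilde g^k=g^k-p^*$ and $\tilde r^k=w^k-g^k-q^*$, so that $w^k-u^*=\tilde g^k+\tilde r^k$. By (2.4) and (2.2),
$$w^k-g^k-\sigma(w^{k-1}-g^{k-1})=(1-\sigma)z^k-(1-\tau)p^k=(1-\sigma)q^k.$$
Hence
$$(1-\sigma)(1-\tau)\langle p^k-p^*,q^k-q^*\rangle=\langle\tilde g^k-\tau\tilde g^{k-1},\ \tilde r^k-\sigma\tilde r^{k-1}\rangle. \tag{3.3}$$

Let $D(u,w)=F(u)-F(w)-\langle\nabla F(w),u-w\rangle$ be the Bregman distance. Since $F$ is convex with a 1-Lipschitz gradient, [11, Theorem 2.1.5] gives
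$$\Delta(u,w):=D(u,w)-\tfrac12\|\nabla F(u)-\nabla F(w)\|^2\ge0.$$
Put $\phi_k=\Delta(w^k,u^*)$ and $\phi'_k=\Delta(u^*,w^k)$. The three-point identity
$$D(w^i,w^k)=D(w^i,u^*)+D(u^*,w^k)-\langle\tilde g^k,w^i-u^*\rangle$$
gives $\Delta(w^i,w^k)=\phi_i+\phi'_k-\langle\tilde g^k,\tilde r^i\rangle$. Thus
$$\langle\tilde g^k,\tilde r^i\rangle\le\phi_i+\phi'_k,\qquad\text{with equality for } i=k.$$

If $\tau=0$, then by (2.3) the right side of (3.3) is at least
$$\phi_k+\phi_k'-\sigma(\phi_{k-1}+\phi'_k)\ge\phi_k-\rho^2\phi_{k-1}.$$
If $\sigma=0$, it is at least
$$\phi_k+\phi'_k-\tau(\phi_k+\phi'_{k-1})\ge\phi'_k-\rho^2\phi'_{k-1}.$$
In either case, the sum with weights $\rho^{-2k}$ telescopes, and it is at least
$$-\rho^2(\phi_{-1}+\phi'_{-1})=-\rho^2\langle\tilde g^{-1},\tilde r^{-1}\rangle\ge-\frac{\rho^2}4\|\tilde g^{-1}+\tilde r^{-1}\|^2=-\frac{\rho^2}4\|u^*\|^2.$$
The claim follows because $(1-\sigma)(1-\tau)\ge1-\rho^2$. $\square$

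We can now prove the convergence theorem.

**THEOREM 3.3.** *Suppose that $A$ satisfies (1.1) and that $J$ is convex and satisfies (1.2). Let $\lambda>0$, and let $d\ge1$ be an integer. Then iteration (2.4), with the preparations of Section 2.1, satisfies*
$$\|\bar u^k-u^*\|\le9\sqrt{\max\{L,\kappa_d\}}\ \widetilde\rho_d^{\,k}\,R,\qquad k\ge0. \tag{3.4}$$
*Computing $\bar u^k$ takes $k+1$ gradients of $J$ and at most $d(k+1)$ products with each of $A$ and $A^T$.*

*Proof.* The operation count follows from (2.4) and (2.5). By Section 2.1, it suffices to prove (3.4) for $d=1$ under (2.1). Put $\Gamma=\rho\sqrt LR/(1-\rho)$. Expanding the squares gives
$$\gamma^2\|q^*\|^2+\frac1L\|v^*\|^2=\|u^*\|^2+(L-1)\|p^*\|^2\le LR^2.$$
Since $\|By^*\|^2\le\|v^*\|^2/L$, we obtain $\|s^0\|\le\Gamma$. Also,
$$\|e^{-1}\|^2=\rho^2\|y^*\|^2\le\rho L^2R^2/a=\alpha\Gamma^2.$$
By (2.9) and (2.7), $E_0\le(\|e^{-1}\|+\sqrt\alpha\|s^0\|)^2\le4\alpha\Gamma^2$.

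Now sum (3.1), apply Lemma 3.2, and use $\omega(1-\rho^2)=(1-\rho)^2$. This gives $E_k\le\frac{17}4\alpha\Gamma^2$ for all $k$. We have $A^T(e^k+e^{k-1})=(1+\rho)\rho^{-k}(\bar v^k-v^*)$ and $\alpha b=(1+\rho)^2/\rho$. Therefore (3.2) and (2.10) imply
$$\|\bar v^k-v^*\|\le\sqrt{17}\,\Gamma\rho^{k-1/2},\qquad\gamma\|z^k-z^*\|\le\sqrt{17}\,\omega\Gamma\rho^k.$$
Formula (2.5) maps $(v^*,z^*)$ to $u^*$. Hence
$$\|\bar u^k-u^*\|\le\sqrt{17}\,\rho^k\Big(\frac\Gamma{L\sqrt\rho}+\frac{\omega\Gamma}{1-\omega}\Big(\gamma+\frac{\gamma^2}{\sqrt\rho}\Big)\Big).$$

Since $2\sqrt\rho\le1+\rho$, the first term in the bracket is at most $\sqrt\kappa R/2$. By (2.2), $\omega\Gamma/(1-\omega)=\sqrt LR/2$. Finally, $\gamma\le1$ and $\gamma^2\le1-\omega^2\le4\rho$, so $\gamma+\gamma^2/\sqrt\rho\le3$. The error is thus at most $\frac{\sqrt{17}}2(\sqrt\kappa+3\sqrt L)\rho^kR$, which proves (3.4). $\square$

By (1.2), $\nabla J(\bar u^k)$ converges to $\nabla J(u^*)$ with the same rate.

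### 3.2. Optimality

Fix $\lambda,\beta,a,b$ and integers $d,N\ge1$. A *method* receives these numbers, the dimensions and $f$. It may ask for $(J(u),\nabla J(u))$ at most $N$ times, and for products with each of $A$ and $A^T$ at most $dN$ times. The type of each query, the queried vector and the output $\hat u$ are arbitrary deterministic functions of the input and of the earlier answers. Define
$$\mathcal E_N=\inf_{\text{methods}}\ \sup\ \frac{\|\hat u-u^*\|}R.$$
The supremum is over all dimensions and all problems with convex $J$ that satisfy (1.1), (1.2) and $R>0$.

As in [15, 16], the hard matrix is a chain, along which information moves by one cell per product. The additional idea is to group the cells into blocks according to the moments at which the method asks for gradients, and to let $J$ act on whole blocks.

Let $M\ge1$, and write $u=(u_1,\dots,u_{M+1})$ with cells $u_i=(u_i',u_i'')\in\mathbb R^2$. Give each cell a left and a right value,
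$$\ell_i=\tfrac12(\sqrt b\,u_i'+\sqrt a\,u_i''),\qquad r_i=\tfrac12(\sqrt b\,u_i'-\sqrt a\,u_i'').$$
Define $\hat A$ and $\hat f$, with rows numbered $0,\dots,M$, by
$$(\hat Au)_0=\sqrt2\,\ell_1,\qquad(\hat Au)_i=\ell_{i+1}-r_i\quad(1\le i\le M),\qquad\hat f=(\sqrt2,0,\dots,0)^T.$$

Given $y$, put $\tilde y_0=\sqrt2y_0$, $\tilde y_{M+1}=0$, and $\tilde y_i=y_i$ otherwise. The $i$th cell of $\hat A^Ty$ is
$$\tfrac12\big(\sqrt b(\tilde y_{i-1}-\tilde y_i),\ \sqrt a(\tilde y_{i-1}+\tilde y_i)\big).$$
Its squared norm lies between $a$ and $b$ times $(\tilde y_{i-1}^2+\tilde y_i^2)/2$. Summing over $i$ shows that $\hat A$ satisfies (1.1). Let $U_j$ be the span of the first $j$ cells, and let $Y_j$ be the span of the coordinates $0,\dots,j$. Then
$$\hat f\in Y_0,\qquad\hat AU_j\subset Y_j,\qquad\hat A^TY_j\subset U_{j+1}. \tag{3.5}$$

For $t\ge1$ and $\xi=(t-1)/(t+1)$, we will use the identity
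$$G_t(\ell,r):=\frac{(\ell+r)^2}t+t(\ell-r)^2=2(\ell^2-r^2)+\frac4{1-\xi^2}(r-\xi\ell)^2. \tag{3.6}$$
A *block* $I$ is a nonempty set of consecutive cells. Let $\ell_I$ be the left value of its first cell and $r_I$ the right value of its last cell. A vector $u_I$ on the block is *consistent* if $\ell_{i+1}=r_i$ whenever $i,i+1\in I$.

**LEMMA 3.4.** *Let $j=|I|$. Among consistent vectors with given $\ell_I$ and $r_I$, the minimum of $\sqrt{ab}\,\|u_I\|^2$ is $G_{\sqrt{\kappa_j}}(\ell_I,r_I)$.*

*Proof.* For one cell, $\sqrt{ab}\,\|u_i\|^2=G_{\sqrt\kappa}(\ell_i,r_i)$. Number the cells of $I$ from $1$ to $j$. By (3.6),
$$\sqrt{ab}\,\|u_I\|^2=2(\ell_I^2-r_I^2)+\frac4{1-\theta^2}\sum_{i=1}^j(r_i-\theta\ell_i)^2.$$
The only restriction on the numbers $r_i-\theta\ell_i$ is
$$\sum_{i=1}^j\theta^{j-i}(r_i-\theta\ell_i)=r_I-\theta^j\ell_I.$$
By the Cauchy–Schwarz inequality, their least sum of squares is $\frac{1-\theta^2}{1-\theta^{2j}}(r_I-\theta^j\ell_I)^2$. Now apply (3.6) with $\xi=\theta^j$. $\square$

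In particular, the linear functional $(\kappa_{|I|}/(ab))^{1/4}(\ell_I-r_I)$ has norm at most one on the consistent vectors. Let $\nu_I$ be the consistent vector that represents it, extended by zero outside $I$. For a partition $\mathcal P$ of the cells $1,\dots,M$ into blocks, define
$$J_{\mathcal P}(u)=\frac\beta2\sum_{I\in\mathcal P}\langle\nu_I,u\rangle^2.$$
The vectors $\nu_I$ have disjoint supports and norm at most one. Hence $J_{\mathcal P}$ is convex and satisfies (1.2).

**LEMMA 3.5.** *The solution of (1.3) with data $\hat A,\hat f,J_{\mathcal P}$ satisfies*
$$\|u^*_{M+1}\|\ge(L\kappa)^{-1/4}\,\Pi\,\|u^*\|,\qquad\text{where}\quad\Pi=\prod_{I\in\mathcal P}\psi(|I|).$$

*Proof.* Multiply the objective by $2\sqrt{ab}$, and minimize first over feasible vectors with the end values of all blocks fixed. By Lemma 3.4, a block of length $j$ contributes
$$G_{\sqrt{\kappa_j}}(\ell_I,r_I)+(L-1)\sqrt{\kappa_j}\,(\ell_I-r_I)^2=\sqrt L\,G_{\sqrt{L\kappa_j}}(\ell_I,r_I).$$
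The last cell is restricted only by $\ell_{M+1}=r_M$, so its least squared norm is $4r_M^2/(a+b)$. We apply (3.6) to each block. The terms $\ell_I^2-r_I^2$ telescope and $\ell_1=1$, so the total is
$$2\sqrt L-c\,r_M^2+\sum_{I\in\mathcal P}\frac{4\sqrt L}{1-\psi(|I|)^2}\big(r_I-\psi(|I|)\ell_I\big)^2,\qquad c=2\sqrt L-\frac{4\sqrt{ab}}{a+b}>0.$$

The choice $r_I=\psi(|I|)\ell_I$ for all $I$ gives the value $2\sqrt L-c\,\Pi^2$. The minimum is no larger. Hence the minimizer has $r_M^2\ge\Pi^2$ and $\sqrt{ab}\,\|u^*\|^2\le2\sqrt L$. Therefore
$$\frac{\|u^*_{M+1}\|^2}{\|u^*\|^2}\ge\frac{2\sqrt{ab}}{(a+b)\sqrt L}\,\Pi^2\ge\frac{\Pi^2}{\sqrt{L\kappa}}.\qquad\square$$

The next proof hides the chain by adaptively chosen rotations, following Nemirovsky [10]. It also uses the following weakened form of the lower bound of Drori and Taylor [4].

> Let $L>1$ and $N\ge1$. In sufficiently high dimension, for every deterministic method making at most $N$ value-and-gradient queries, there is a 1-strongly convex function $\Phi$ with $L$-Lipschitz gradient and minimizer $x^*\neq0$ such that the output $\hat x$ satisfies $\|\hat x-x^*\|\ge(1-L^{-1/2})^{N+1}\|x^*\|$.

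**THEOREM 3.6.** *Let $c_0=\min\{(L\kappa)^{-1/4},\frac{L-1}{2L-1}\}$. For all integers $d,N\ge1$,*
$$c_0\,\rho_d^{\,N+1}\le\mathcal E_N\le9\sqrt{\max\{L,\kappa_d\}}\ \widetilde\rho_d^{\,N-1}.$$
*In particular, if $L\ge4$ or $\kappa_d\le L$, then $\lim_{N\to\infty}\mathcal E_N^{1/N}=\rho_d$, and iteration (2.4) is optimal up to a factor independent of $N$.*

*Proof.* The upper bound is Theorem 3.3 with $k=N-1$, and the last assertion follows from the two bounds and (1.7). We prove one lower bound for each term of $\rho_d$.

Given $\Phi$ as above, write $u=(\xi,x)$ with $\xi\in\mathbb R$, and take
$$A=(\sqrt a,0,\dots,0),\qquad f=0,\qquad J(u)=\lambda^{-1}\big(\Phi(x)-\tfrac12\|x\|^2\big).$$
Then $J$ is convex and satisfies (1.2), and $u^*=(0,x^*)$. Since $\|\nabla\Phi(0)\|\le L\|x^*\|$, we have $R\le\frac{2L-1}{L-1}\|x^*\|$. Any method for (1.3) thus gives a method for minimizing $\Phi$, and
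$$\mathcal E_N\ge\frac{L-1}{2L-1}\,(1-L^{-1/2})^{N+1}.$$

For the second bound, fix a method and put $M=dN$ and $n_0=N+2M+1$. Let $\tilde A=\hat A\oplus\sqrt aI_{n_0}$ and $f=(\hat f,0)$. We extend $J_{\mathcal P}$ so that it ignores the added coordinates, on which the solution is zero. While answering the queries, we construct a partition $\mathcal P$ and orthogonal matrices $Q$ and $S$. The final problem will be
$$A=S\tilde AQ^T,\qquad J(u)=J_{\mathcal P}(Q^Tu),\qquad\text{with } Sf=f. \tag{3.7}$$

Suppose that $i$ queries have been answered, $j$ of them products with $A^T$. At this stage $Q$ is defined as an isometry on $U_j\oplus\mathbb R^i$, and $S$ on $Y_j\oplus\mathbb R^i$. Here $\mathbb R^i$ is the span of the first $i$ added coordinates. Initially $i=j=0$ and $Sf=f$.

When a query arrives, we increase $i$ by one. We extend both isometries so that the queried vector lies in the range of the appropriate one, for which one new dimension suffices. We then answer as follows.

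* For a product $Au$, we return $S\tilde AQ^{-1}u$. It is defined by (3.5).
* For a product $A^Ty$, we increase $j$ by one, extend both isometries arbitrarily, and return $Q\tilde A^TS^{-1}y$. It is again defined by (3.5).
* For a query to $J$ at $u$, we form a new block from those cells among $1,\dots,j$ that are not yet in a block, if there are any. All later blocks will be supported outside $U_j$. So the value and gradient of $J_{\mathcal P}$ at $Q^{-1}u$ are already determined, and the gradient lies in $U_j$. We return the value and the image of the gradient under $Q$.

We treat the output $\hat u$ as one more queried vector. Then we put any remaining cells among $1,\dots,M$ into a last block, and complete $Q$ and $S$ to orthogonal matrices. All answers agree with (3.7), and $Q^T\hat u$ vanishes on cell $M+1$. Since $R=\|u^*\|$, Lemma 3.5 gives
$$\|\hat u-u^*\|\ge(L\kappa)^{-1/4}\,\Pi\,R.$$

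There are at most $N+1$ blocks, and their total length is $dN$. It remains to show that $\Pi\ge\psi(d)^{N+1}$. If $\theta=0$, every factor of $\Pi$ equals $\psi(d)$, and the claim is clear. Otherwise, extend (1.5) to real arguments $t>0$, and set $\psi(0)=1$. Writing $\frac{\sqrt L-1}{\sqrt L+1}=e^{-2\zeta}$ and $\theta^t=e^{-2x}$, we find
$$\psi(t)=\frac{\cosh(x-\zeta)}{\cosh(x+\zeta)}.$$
As a function of $x\ge0$, the logarithm of this expression is decreasing, and its second derivative is
$$\operatorname{sech}^2(x-\zeta)-\operatorname{sech}^2(x+\zeta)\ge0.$$
We pad the list of block lengths with zeros to $N+1$ entries and apply Jensen's inequality. This gives $\Pi\ge\psi\big(\frac{dN}{N+1}\big)^{N+1}\ge\psi(d)^{N+1}$. $\square$

The theorem tells exactly how many products are needed to reach the unconstrained rate $1-1/\sqrt L$ per gradient. For every $L>1$, this rate is attainable with an integer ratio $d$ if and only if
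$$\theta^d\le\frac{\sqrt L-1}{3\sqrt L-1}.$$
For large $L$ and $\kappa$, the threshold is $d\approx\frac12(\ln3)\sqrt\kappa$.

Finally, we comment on methods that, like (1.4), use proximity operators. The second lower bound remains valid if a query to $J$ may also return $\operatorname{prox}_{tJ}(u)$ for any chosen $t>0$, because this vector too is determined by the blocks already formed. Conversely, if $\kappa\le L$ after preconditioning, we may omit the balancing, set $\sigma=\tau=0$, and take $w^k=\operatorname{prox}_{(L\omega-1)F}(z^k)$ in (2.4). Then $q^k=w^k-g^k$, so (3.3) holds and the rest of the proof of Theorem 3.3 is unchanged. Hence, when both kinds of queries are allowed, the optimal rate in the cases (1.7) is $\psi(d)$. For $\kappa=1$, this is the known rate of Peaceman–Rachford splitting [5]. For $L,\kappa_d\ge4$, proximity operators give no better rate than gradients.

## 4. Application to Compressed Sensing

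We now take $J=J_\epsilon$ from (1.8). The relation between the solution of (1.3) and a minimal $\ell_1$ norm solution of $Au=f$ is given in [1, Theorem 4.5].

### 4.1. Algorithm

Condition (1.2) holds with $\beta=1/\epsilon$, and $\nabla F(w)=w-T_\epsilon(w)$, where $T_\epsilon$ is soft thresholding at level $\epsilon$. In particular, $R=\|u^*\|$. Theorem 3.3 gives the following.

**COROLLARY 4.1.** *Let $J=J_\epsilon$, and suppose that $L=1+\lambda/\epsilon\ge4$ and $\kappa\ge4$. Then iteration (2.4) with $d=1$ satisfies*
$$\|\bar u^k-u^*\|\le9\sqrt{\max\{L,\kappa\}}\Big(\frac{\sqrt{L\kappa}-1}{\sqrt{L\kappa}+1}\Big)^k\|u^*\|.$$

### 4.2. Optimality

In Theorem 3.6, the method does not know $J$ in advance. We show that full knowledge of $J_\epsilon$ does not improve the rate of Corollary 4.1. The statement concerns the worst case over all data, and it does not exclude faster rates under sparsity assumptions on $u^*$.

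**THEOREM 4.2.** *Let $\lambda,\epsilon>0$, $0<a\le b$ and $M\ge1$. Consider any deterministic method for (1.3) that knows $J=J_\epsilon$ and $f$, and accesses $A$ through at most $M$ products with each of $A$ and $A^T$. Then there are $A$ satisfying (1.1) and $f\ne0$ such that the output obeys*
$$\|\hat u-u^*\|\ge\frac1{2(L\kappa)^{1/4}}\Big(\frac{\sqrt{L\kappa}-1}{\sqrt{L\kappa}+1}\Big)^M\|u^*\|.$$

*Proof.* Put $c=(L\kappa)^{-1/4}\psi(1)^M\le1$. We first treat the quadratic problem
$$\min\Big\{\frac12\|x_1\|^2+\frac L2\|x_2\|^2:\ W_1x_1+W_2x_2=f\Big\}, \tag{4.1}$$
in which the objective is known and $W=(W_1,W_2)$ is accessed through products.

Take the chain of Section 3.2, with each of the cells $1,\dots,M$ as a block. Then $\langle\nu_{\{i\}},u\rangle=u_i''$. So the problem has the form (4.1), where $x_2$ consists of $u_1'',\dots,u_M''$. With $n_0=2M+1$, add the block $\sqrt aI_{n_0}$ as before and assign its coordinates to $x_1$. Also add $n_0$ zero columns and assign them to $x_2$.

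Each $U_j$ is spanned by coordinate vectors, so it splits along $(x_1,x_2)$. We can therefore run the construction of Theorem 3.6 with $Q=Q_1\oplus Q_2$, extending $Q_1$ and $Q_2$ separately to cover the two parts of each queried vector. Such a $Q$ preserves the objective of (4.1). By Lemma 3.5 and homogeneity, for every method and every prescribed $f=(t,0,\dots,0)^T$ with $t>0$, there is a $W$ satisfying (1.1) for which the relative error is at least $c$. The sizes of $W_1$ and $W_2$ depend only on $M$.

Let $n_1$ be the length of $x_1$. Choose $t=4\lambda\sqrt{bn_1}/c$, and then an integer $j\ge Lt^2/(a\epsilon^2)$. Define the isometry
$$Z(x_1,x_2)=\big(x_1,\ j^{-1/2}x_2,\dots,j^{-1/2}x_2\big),$$
with $j$ copies of $x_2$, and put $A=WZ^T$. Then $AA^T=WW^T$, and a product with $A$ or $A^T$ costs one product with $W$ or $W^T$. Running the given method on $(A,f)$ and returning $Z^T\hat u$ is thus a method for (4.1).

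Choose the corresponding $W$, let $x^\circ$ solve (4.1), and put $u^\circ=Zx^\circ$. Then $Au^\circ=f$ and
$$\|\hat u-u^\circ\|\ge\|Z^T\hat u-x^\circ\|\ge c\|u^\circ\|.$$
Feasibility, and comparison with the solution of least norm, give
$$t/\sqrt b\le\|u^\circ\|\le t\sqrt{L/a}.$$
By the choice of $j$, all entries of $u^\circ$ after the first $n_1$ are at most $\epsilon$ in magnitude. Hence
$$u^\circ+\lambda\nabla J_\epsilon(u^\circ)=Z(x_1^\circ,Lx_2^\circ)+\big(\lambda\nabla J_\epsilon(x_1^\circ),0\big).$$

The first term lies in the range of $A^T$, by optimality in (4.1). The second has norm at most $\lambda\sqrt{n_1}$. The vector $u^*+\lambda\nabla J_\epsilon(u^*)$ also lies in the range of $A^T$, and $A(u^\circ-u^*)=0$. Monotonicity of $\nabla J_\epsilon$ therefore gives
$$\|u^\circ-u^*\|^2\le\big\langle u^\circ-u^*+\lambda\nabla J_\epsilon(u^\circ)-\lambda\nabla J_\epsilon(u^*),\,u^\circ-u^*\big\rangle\le\lambda\sqrt{n_1}\,\|u^\circ-u^*\|.$$
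By the choice of $t$, $\|u^\circ-u^*\|\le\frac c4\|u^\circ\|$. Thus $\|\hat u-u^*\|\ge\frac{3c}4\|u^\circ\|\ge\frac c2\|u^*\|$. $\square$
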